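# Low-Rank Redundancy Forces Nonlinear Matching in Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for reconstructive self-supervised learning assume a link between the label and the pretext target, such as conditional independence or the exact matching of Du and Xiang. A second hypothesis, low-rank redundancy, then controls the number of labels. We prove that under random masking the second hypothesis can replace the first, provided that the downstream head may be nonlinear. If the optimal reconstruction has rank $r$, then every label that the visible tokens predict with error $\delta$ is predicted from the reconstruction alone with error $O(e^r\delta^c)$. This holds for every data distribution, sequence length and vocabulary, and the resulting threshold $r\asymp\log(1/\delta)$ is sharp. For noisy labels and bounded rank we obtain a necessary and sufficient condition: a stable nonlinear matching exists exactly when the Bayes predictor is insensitive to the choice of mask. The results allow approximate rank, nonlinear decoders and imperfect pretraining. We also determine the exponent of the label complexity.

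## 1. Introduction

In reconstructive self-supervised learning (SSL), a pretext task predicts a hidden part $X_2$ of an example from a visible part $X_1$. A label $Y$ is then predicted from the representation $\psi^*(X_1)=\mathsf E[X_2|X_1]$. The pretext task never sees $Y$, so one has to explain why the representation keeps it.

Lee et al. (2021) explain this by the conditional independence of $X_1$ and $X_2$ given $Y$. Du and Xiang (2024) drop that assumption and characterize *exact matching*, the property that $\mathsf E[Y|X_1]$ is linear in $\psi^*(X_1)$. They call the rest of the representation *redundancy* and show that few labels suffice when it has low rank. Their guarantee thus has two hypotheses. Matching concerns the label and has to be assumed for each new task, whereas the rank of the representation is a property of unlabeled data. They leave open the following question.

> *What is the necessary and sufficient condition for matching when the downstream predictor may be nonlinear?*

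For a fixed split, low rank says nothing about matching: an $X_2$ independent of $(X_1,Y)$ gives a constant representation. We show that random masking behaves differently. There, low rank forces the representation to keep every label that can be predicted accurately at all. Our contributions are as follows.

1. In Section 3 we answer the question for random masking with low-rank redundancy. Stable nonlinear matching holds if and only if $\mathsf E[Y|X_1]$ barely depends on the mask. For labels with small Bayes risk, this condition is automatic.
2. In Section 4 we show that the amount of redundancy we tolerate is optimal up to constants, both in the rank and in the approximation error.
3. In Section 5 we show that at fixed rank $r$, tasks that can be solved from $k$ random tokens have worst-case label complexity $k^{r/2}$, up to logarithmic factors.

### 1.1 Related work

Other analyses of reconstruction also tie the label to the pretext task, either directly (Saunshi et al., 2021) or through a latent-variable model (Wei et al., 2021). Tosh et al. (2021) assume that each view predicts the label, and Zhai et al. (2025) assume a spectral form of compatibility. Their representations are built from the joint law of the two whole views. Ours consists only of single-token predictions, which can lose a label that both views determine (Proposition 7). Cai and Shi (2026) study a different question, whether masked prediction identifies the data distribution.

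Pinning lemmas (Montanari, 2008; Raghavendra and Tan, 2012) and finite de Finetti theorems (Diaconis and Freedman, 1980; Berta et al., 2024) approximate the law of a few tokens by a mixture of products. Even for exchangeable bits, such approximations need a vanishing fraction of the tokens. Our labels are only assumed to be predictable from a constant fraction, so we argue differently.

We borrow several tools. Lemma 12 uses the testing estimators of Le Cam (1973) and Birgé (2006), with a bounded test like that of Baraud and Birgé (2018). Since our tokens are dependent, all concentration has to come from the mask. Lemma 13 builds on the coupling of Marton (1996) and is an entropic relative of reverse hypercontractivity (Mossel et al., 2013). Our covering bound uses ideas of Minty (1962) and Dudley (1974). Related doubling and covering estimates for convex sets appear in Dai and Prymak (2022) and Compton et al. (2026).

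### 1.2 Notation

Let $\mathcal P$ be the set of probability vectors on $[q]$, and let $H^2(p,p')=\sum_z(\sqrt{p(z)}-\sqrt{p'(z)})^2$. Recall that $H$ is a metric, $H^2$ is jointly convex, and $H^2\le\min(2,\mathrm{KL})$. For $v,v'\in\mathcal P^D$ and $J\subset[D]$, put
$$d_J^2(v,v')=\sum_{j\in J}H^2(v_j,v'_j),\qquad d=d_{[D]}.$$

A *set of rate $u$* contains each position of $[D]$ independently with probability $u$, independently of the data. Two such sets $A\subset G$ are *nested* if their pairs of indicators are i.i.d. across positions. The symbol $Z_G$ records both $G$ and the tokens in it.

The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the rates $\alpha,\beta$ below.

## 2. Problem Formulation: Masked Reconstruction

An example is a sequence $Z\in[q]^D$ with a label $Y\in[0,1]$, and their joint law is arbitrary. Several classes are handled by taking each class indicator in turn.

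The visible set $S$ has rate $\alpha$. We put $X_1=Z_S$ and let $X_2$ be the one-hot encoding of the masked tokens. For $j\notin G$, write $\psi^G_j$ for the law of $Z_j$ given $Z_G$. The optimal representation and the Bayes predictor are
$$\psi^*=\mathsf E[X_2|X_1]=(\psi_j^S)_{j\notin S},\qquad \eta=\mathsf E[Y|X_1].$$
Pretraining returns predictions $\hat\psi=(\hat\psi_j)_{j\notin S}$ with $\hat\psi_j\in\mathcal P$. They are computed from $X_1$, possibly with independent randomness.

We measure redundancy by a metric notion of dimension that includes linear rank.

**Definition 1.** A compact set $\mathcal V\subset\mathcal P^D$ has *dimension at most $r$*, where $r\ge1$, if the following holds for all $v_0\in\mathcal V$ and $t\ge1$. Any subset of $\mathcal V$ within $d$-distance $t\sqrt r$ of $v_0$, with pairwise distances greater than $\sqrt r$, has at most $(4t)^{2r}$ points.

Every compact convex set of affine dimension at most $r$ qualifies (Lemma 6).

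**Assumption 1.** We have $0<\alpha<\beta<1$, and there is a set $\mathcal V$ of dimension at most $r$ such that, for $G$ of rate $\beta$,
$$\mathsf E\min_{v\in\mathcal V}d^2_{G^c}(\psi^G,v)\le\varepsilon,\qquad \mathsf E\,d^2_{S^c}(\hat\psi,\psi^*)\le\varepsilon .$$

The assumption does not mention $Y$. The second inequality holds whenever the excess log-loss of $\hat\psi$, summed over the masked tokens, is at most $\varepsilon$. The first is imposed at a slightly lighter mask than the one used in training. For exact low rank this makes no difference, because every mask has positive probability at every rate.

Let $\theta\in\mathcal V$ minimize $d_{S^c}(\hat\psi,\cdot)$, with ties broken by a fixed rule. It is a function of $\hat\psi$. A *head* is a function $g:\mathcal V\to[0,1]$, and Lipschitz constants refer to $d$.

**Definition 2.** The *approximation error* of a head and the *mask sensitivity* of the task are
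$$\mathsf{error}(g)=\mathsf E\big(\eta-g(\theta)\big)^2,\qquad \delta^*=\mathsf E\operatorname{Var}(\eta\mid Z).$$

Thus $\delta^*$ measures how much the Bayes predictor changes when the same example is masked again. It is at most the Bayes risk, since
$$\delta^*\le\mathsf E(\eta-\mathsf E[Y|Z])^2\le \mathsf E(\eta-Y)^2.\tag{1}$$

## 3. Necessary and Sufficient Condition for Nonlinear Matching

**Theorem 3.** Under Assumption 1:

(a) If $\delta^*\le\delta$ with $0<\delta\le1/2$, there is a head $g$ with Lipschitz constant at most $C/\sqrt{\log(1/\delta)}$ and
$$\mathsf{error}(g)\le C\Big(e^{r}\delta^{c}+\frac{\varepsilon}{\log(1/\delta)}\Big).$$

(b) Conversely, every $L$-Lipschitz head satisfies
$$\delta^*\le2\,\mathsf{error}(g)+CL^2(r+\varepsilon).$$

The constants do not depend on $D$, $q$ or the distribution. By (1), part (a) applies to every label with Bayes risk at most $\delta$. A single representation therefore serves all such tasks, with no assumption on how they are encoded in $X_2$.

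The two parts give the characterization. Its third statement places no restriction on the head.

**Corollary 4 (necessary and sufficient condition).** Consider a sequence of problems satisfying Assumption 1, with $\alpha,\beta$ fixed and $r,\varepsilon$ bounded. The following are equivalent.

1. $\delta^*\to0$.
2. There are heads whose errors and Lipschitz constants both tend to zero.
3. For every sequence of pretext predictors with $\mathsf E\,d^2_{S^c}(\hat\psi,\psi^*)$ bounded, $\mathsf E\operatorname{Var}(\eta\mid\hat\psi)\to0$.
4. There are rates $u\to0$ such that $\mathsf E(\eta-\mathsf E[Y|Z_A])^2\to0$, where $A\subset S$ is nested and has rate $u$.

The passage from 1 to 4 is a rigidity statement. At bounded rank, a label that is asymptotically determined by a constant fraction of the tokens is already determined by a vanishing fraction.

**Example 1 (nonlinearity is needed).** Let the tokens be i.i.d. Bernoulli$(\vartheta)$ given $\vartheta$, with $\vartheta$ uniform on $\{0,\frac12,1\}$, and let $Y=\mathbb 1\{\vartheta=\frac12\}$. The rank is one and $\delta^*\to0$ as $D\to\infty$. The predicted token probability converges to $\vartheta$, which is uncorrelated with $Y$. So no affine head matches.

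**Example 2 (stability is needed).** Let $Y$ be a fair bit, and let the tokens be i.i.d. Bernoulli$(\frac12\pm D^{-1/2})$ with the sign given by $Y$. Exact linear matching holds. However, the constant prediction $\frac12$ has bounded total error and contains no information about $Y$. Corollary 4 excludes matchings that are this fragile.

Theorem 3(a) comes from a margin bound, which improves when fewer tokens suffice for the task. For $0<\kappa\le\alpha$ and $0<\delta\le1/2$, define
$$\Delta=c\sqrt{\frac{\log(1/\delta)}{\kappa}},\qquad \mathcal E=\delta^{1/4}+e^r\delta^{c/\kappa}+\frac{\kappa\,\varepsilon}{\log(1/\delta)}.\tag{2}$$

**Lemma 5 (margin).** Let Assumption 1 hold. Suppose that $w:[q]^D\to[0,1]$ satisfies $\mathsf E\operatorname{Var}(w(Z)|Z_T)\le\delta$ for $T$ of rate $\kappa$. Then there is a $(1/\Delta)$-Lipschitz head $g$, not depending on $\hat\psi$, with
$$\mathsf E\sup_{v\in\mathcal V:\,d(v,\theta)\le\Delta}|g(v)-w(Z)|\le C\mathcal E .$$

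The proof has two steps. First, low dimension implies that a small set of tokens predicts the others nearly as well as a large set does. The total gap is of order $r+\varepsilon$, however large $D$ is.

Second, suppose that two classes had nearby reconstructions. We could then bias the mask, at a bounded cost in entropy, so that examples from the two classes show exactly the same tokens. The unbiased mask would then confuse the classes with probability bounded below, which is impossible when $\delta$ is small.

## 4. Structural Redundancy

With $p+1$ classes, the rank-$s$ factorization of Du and Xiang confines the representation to an affine space of dimension at most $p+s$. Intersecting such a space with $\mathcal P^D$ gives a convex set.

**Lemma 6.** A compact convex set $\mathcal V\subset\mathcal P^D$ of affine dimension at most $r$ has dimension at most $r$.

Assumption 1 is therefore a masked version of their hypothesis, with $r=p+s$. Our $\varepsilon$ plays the role of their unnormalized error $d_2\varepsilon_s$, with Hellinger distance in place of Euclidean distance.

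**Example 3 (dependent tokens).** Suppose the tokens are independent given a latent variable, with conditional laws in a compact convex set $\mathcal V$. Then the approximation error in Assumption 1 is zero. It is also zero, with $r=q-1$, for every exchangeable sequence. This includes sampling without replacement and sequences with a parity constraint.

**Example 4 (nonlinear decoders).** Let $\mathcal V$ be the image of $[0,1]^s$ under a decoder that is $L$-Lipschitz from $\ell_\infty$ to $d$. A subset with pairwise distances greater than one has at most $(1+L)^s$ points. So we may take $r=1+s\log(1+L)$.

Neither term in Theorem 3(a) can be avoided, even if the head is an arbitrary function of the exact representation.

**Proposition 7.** Let $q=2$ and $\hat\psi=\psi^*$.

(a) For every integer $r\ge1$ and every $D\ge2r$, there is a problem with affine dimension $r$, $\varepsilon=0$ and Bayes risk $\frac14(1-\alpha^2)^r$, in which $Y$ is a fair bit independent of $\psi^*$.

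(b) For every integer $s\ge1$, every $\pi\in(0,1]$ and all large $D$, there is a problem with $r=1$, $\varepsilon=5\pi s$ and Bayes risk at most $(1-\alpha^2)^s$, in which $\mathsf E\operatorname{Var}(\eta|\psi^*)\ge\pi\alpha^2/5$.

Consider labels with Bayes risk at most $\delta$, and take $\varepsilon=0$. If $r\le c\log(1/\delta)$, all of them survive with error polynomial in $\delta$. If $r\ge C\log(1/\delta)$, one of them can be erased completely. Part (b) gives an error of order $\varepsilon/\log(1/\delta)$.

## 5. Finite Sample Analysis

Suppose that we have $n$ labeled copies of $(X_1,Y)$. Partition $\mathcal V$ into $N$ cells of diameter at most $\Delta$. Let $\hat g$ be ordinary least squares on the cell indicators, with value $1/2$ on empty cells.

**Theorem 8.** Let Assumption 1 hold, and suppose that $\mathsf E(\mathsf E[Y|Z]-\mathsf E[Y|Z_T])^2\le\delta$ for $T$ of rate $\kappa\le\alpha$. With $\Delta$ and $\mathcal E$ as in (2),
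$$\mathsf E\,\mathsf{error}(\hat g)\le C\mathcal E+\frac Nn .$$
If $\mathcal V$ is convex of affine dimension at most $r$, and $k=\kappa D$, the partition can be chosen with
$$N\le\big(C\,r\,m\log(rm)\big)^{r/2},\qquad m=2+\frac{k}{\log(1/\delta)} .$$

The last term of $\mathcal E$ equals $(\varepsilon/D)\,k/\log(1/\delta)$. So the accuracy required *per token* is set by $k$ and not by $D$. The exponent $r/2$ is optimal.

**Proposition 9.** Let $D\ge r$ and suppose that $m_0=\lfloor\sqrt{k/(8r\log(2r/\delta))}\rfloor\ge1$. There is a law of $Z$ with affine dimension $r$ and $\varepsilon=0$ for which the following holds. Every learner with $n\le m_0^r/2$ labels has expected excess risk at least $1/8-\delta$ on some task satisfying the hypothesis of Theorem 8, even if it knows the law of $Z$.

In the linear theory of Du and Xiang, a redundant dimension adds a constant to the label bound. When only low rank is assumed, it multiplies the worst-case number of labels by about $\sqrt k$.

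## 6. Discussion

Under random masking, low-rank redundancy does more than control the number of labels. It also determines which tasks the representation stably supports.

The result has limits. It concerns independent random masks, and the constants, including the exponent $c$, are not optimized. For approximate rank we do not know whether Theorem 3 holds with $\beta=\alpha$. For small $\kappa$, Lemma 5 tolerates rank of order $\log(1/\delta)/\kappa$, while the construction in Proposition 7 needs order $\log(1/\delta)/\kappa^2$. The threshold is therefore established only for constant rates. Extending the argument to block masks is a natural next step.

## Appendix A. Estimating the Reconstruction from a Small Set

### A.1 Technical lemmas

For a random variable $\xi$, let $\|\xi\|_*$ be the infimum of the numbers $b>0$ such that
$$\mathsf E(|\xi|/b-M)_+\le e^{r-M}+\varepsilon\quad\text{for all }M\ge0 .$$
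The condition with $b=1$ defines a convex set, so $\|\cdot\|_*$ is homogeneous and subadditive. It is monotone in $|\xi|$ and depends only on the law of $\xi$. By Jensen's inequality, a bound on it is preserved by conditional expectations and by averages. The definition gives two further facts.

- **(N1)** If $|\xi|\le r$ or $\mathsf E|\xi|\le\varepsilon$, then $\|\xi\|_*\le1$. If $\mathsf P(|\xi|>M)\le e^{br-M}$ for all $M\ge0$, with $b\ge1$, then $\|\xi\|_*\le b$.
- **(N2)** If $\|\xi\|_*\le b$, then $\mathsf E|\xi|\le b(r+1+\varepsilon)$ and $\mathsf P(|\xi|>2bM)\le(e^{r-M}+\varepsilon)/M$ for $M>0$.

Fix a maximal set $\mathcal N\subset\mathcal V$ with pairwise distances greater than $\sqrt r$. Every point of $\mathcal V$ is within $\sqrt r$ of $\mathcal N$. For $v_0\in\mathcal N$ and $\gamma>0$, Definition 1 gives
$$\sum_{v\in\mathcal N}e^{-\gamma d^2(v,v_0)}\le\sum_{t=1}^\infty\big(16t^2e^{-\gamma(t-1)^2}\big)^r\le e^{C_\gamma r}.\tag{3}$$
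Only constants written $C_\gamma$ depend on $\gamma$.

**Lemma 10.** Let $v_0\in\mathcal N$ be random, and let $F$ be a set of rate $b$ independent of $(Z,v_0)$. For $v,v'\in\mathcal N$, let $\varphi_j=\varphi_j(v,v')\in[-1,1]$ be functions of $Z$. For $\nu\in(0,1]$ and $\gamma>0$, there is $U\ge0$ with $\|U\|_*\le C_\gamma$ such that, for all $v,v'$,
$$\Big|\sum_{j\in F}\varphi_j-b\sum_j\varphi_j\Big|\le\nu\sum_j\varphi_j^2+\frac\Xi\nu,\qquad \Xi=U+\gamma d^2(v,v_0)+\gamma d^2(v',v_0).\tag{4}$$
In particular, if $\varphi_j\ge0$, the choice $\nu=b/2$ gives
$$\sum_j\varphi_j\le\frac2b\sum_{j\in F}\varphi_j+\frac{4\Xi}{b^2}.\tag{5}$$

*Proof.* Condition on $(Z,v_0)$. By Hoeffding's lemma,
$$\mathsf E\exp\Big(\pm\nu\sum_j(\mathbb 1_{j\in F}-b)\varphi_j-\nu^2\sum_j\varphi_j^2\Big)\le1 .$$
Multiply each exponential by $e^{-\gamma d^2(v,v_0)-\gamma d^2(v',v_0)}$, and sum over both signs and all pairs. Let $U$ be the positive part of the logarithm of this sum. Each summand is at most $e^U$, which is (4). By (3), the sum has mean at most $e^{C_\gamma r}$. Markov's inequality and (N1) bound $\|U\|_*$. ∎

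Put $\rho(x,y)=(x-y)/(x+y)$, with $\rho(0,0)=0$.

**Lemma 11.** For $\psi,p,p'\in\mathcal P$ and $\rho(z)=\rho(p(z),p'(z))$,
$$\sum_z\psi\rho\ge\tfrac14H^2(p,p')-5H^2(\psi,p),\qquad \sum_z\psi\rho^2\le4H^2(p,p')+2H^2(\psi,p).$$

*Proof.* Let $\chi=\frac12\sum(p+p')\rho^2$, which lies between $\frac12H^2(p,p')$ and $H^2(p,p')$. Since $\sum(p+p')\rho=0$, we have $\sum p\rho=\chi$. Also $\sum p\rho^2\le2\chi$.

Write $h=H(\psi,p)$ and $\psi-p=(\sqrt\psi-\sqrt p)^2+2\sqrt p(\sqrt\psi-\sqrt p)$. By Cauchy–Schwarz,
$$\Big|\sum(\psi-p)\rho\Big|\le h^2+2h\sqrt{2\chi}\le5h^2+\chi/2 .$$
This gives the first bound. The second follows from $\psi\le2p+2(\sqrt\psi-\sqrt p)^2$. ∎

### A.2 The estimator

Write $\rho_j(v,v')=\rho(v_j(Z_j),v'_j(Z_j))$. For a set $A$ and $v,v'\in\mathcal N$, define
$$\Gamma_A(v,v')=\sum_{j\in A}\rho_j(v,v'),\qquad R_A(v)=\max\{d(v,v'):v'\in\mathcal N,\ \Gamma_A(v,v')\le0\}.$$
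Let $\hat v^A$ minimize $R_A$ over $\mathcal N$, with a fixed rule for ties. It is a function of $Z_A$. Because $\Gamma_A$ is antisymmetric,
$$d(\hat v^A,v)\le\max\{R_A(\hat v^A),R_A(v)\}=R_A(v)\qquad\text{for all }v\in\mathcal N.\tag{6}$$

**Lemma 12.** Let $A$ have rate $a\in(0,\min(\alpha,\beta/2)]$. Under Assumption 1, with constants that may also depend on $a$:

(i) $\|d^2_{G^c}(\psi^G,\hat v^A)\|_*\le C$ whenever $A\subset G$ are nested and $G$ has rate in $[a,\beta]$.

(ii) $\|d^2(\theta,\hat v^A)\|_*\le C$ when $A$ is independent of $(Z,S,\hat\psi)$.

*Proof.* First let $G$ have rate $\beta$. Let $v^G\in\mathcal N$ minimize $d_{G^c}(\psi^G,\cdot)$, and put $e=d^2_{G^c}(\psi^G,v^G)$. Assumption 1 and (N1) give $\|e\|_*\le4$. We bound
$$x=\|d^2(\hat v^A,v^G)\|_*,$$
which is finite because $d^2\le2D$.

*Step 1: comparing $A$ with $G^c$.* Take a set $A'$ of rate $a$, independent of $(Z,A,G)$, and use the center $v_0=\hat v^{A'}$. Apply (4) to $\rho_j$ with $F=A$ and with $F=G^c$. Apply (5) with $F=G^c$ to $\rho_j^2$ and to $\frac12H^2(v_j,v_j')$. Let $U$ be the sum of the four resulting variables. Then, for all $v,v'\in\mathcal N$,
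$$\frac{\Gamma_A(v,v')}a\ge\frac1{1-\beta}\sum_{j\notin G}\rho_j-C\nu\sum_{j\notin G}\rho_j^2-\frac{C\,\Xi}\nu,\qquad d^2(v,v')\le Cd^2_{G^c}(v,v')+C\,\Xi .$$

*Step 2: conditioning.* Put $v=v^G$ and take expectations given $\mathcal G=(A,Z_G)$. Both left sides are $\mathcal G$-measurable, and each $Z_j$ with $j\notin G$ has conditional law $\psi_j^G$. Only these marginal laws are needed. By Lemma 11, with $\nu$ a sufficiently small constant,
$$\Gamma_A(v^G,v')\ge c\,d^2(v^G,v')-Ce-C\,\mathsf E[\Xi|\mathcal G].$$
Here $\Xi\le U+3\gamma d^2(v^G,v_0)+2\gamma d^2(v^G,v')$. For small $\gamma$, the last term is absorbed into $c\,d^2(v^G,v')$. Applying the result to every $v'$ with $\Gamma_A(v^G,v')\le0$ gives
$$R_A(v^G)^2\le C\big(e+\mathsf E[U|\mathcal G]+\gamma\,\mathsf E[d^2(v^G,v_0)|\mathcal G]\big).$$
By (6),
$$x\le C_\gamma+C\gamma\,\|d^2(v^G,\hat v^{A'})\|_* .\tag{7}$$

*Step 3: closing the bound.* Since $2a\le\beta$, we can enlarge $A\cup A'$ to a set $G'$ of rate $\beta$ in which both $A$ and $A'$ are nested. The triangle inequality through $v^{G'}$ gives
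$$\|d^2(\hat v^A,\hat v^{A'})\|_*\le4x.\tag{8}$$
Hence $\|d^2(v^G,\hat v^{A'})\|_*\le10x$. Substituting in (7) and fixing $\gamma$ small gives $x\le C$. Together with the bound on $e$, this proves (i) at rate $\beta$.

*Step 4: smaller rates.* If $G$ has a smaller rate, enlarge it to a nested set $G'$ of rate $\beta$. For $j\notin G$ we have $\psi_j^G=\mathsf E[\psi_j^{G'}\mid\mathcal G,\,j\notin G']$, and $\mathsf P(j\notin G'|\mathcal G)\ge1-\beta$. Convexity of $H^2$ gives
$$(1-\beta)\,d^2_{G^c}(\psi^G,\hat v^A)\le\mathsf E\big[d^2_{G'^c}(\psi^{G'},\hat v^A)\mid\mathcal G\big],$$
which completes (i).

*Step 5: proof of (ii).* Take a nested set $A'\subset S$ of rate $a$, independent of $A$. By the definition of $\theta$,
$$d_{S^c}(\theta,\hat v^{A'})\le2d_{S^c}(\hat\psi,\hat v^{A'})\le2d_{S^c}(\hat\psi,\psi^S)+2d_{S^c}(\psi^S,\hat v^{A'}).$$
Let $\theta_0\in\mathcal N$ be within $\sqrt r$ of $\theta$. Assumption 1, part (i) and (8) give $\|d^2_{S^c}(\theta_0,\hat v^A)\|_*\le C$.

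Apply (5) to $\frac12H^2(v_j,v'_j)$ with $F=S^c$ and center $v_0=\hat v^A$. At $v=\theta_0$ and $v'=v_0$, it reads
$$d^2(\theta_0,\hat v^A)\le Cd^2_{S^c}(\theta_0,\hat v^A)+CU+C\gamma\,d^2(\theta_0,\hat v^A).$$
Taking $\gamma$ small and using $d^2(\theta,\theta_0)\le r$ proves (ii). ∎

## Appendix B. Proof of Lemma 5

### B.1 Biasing the mask

**Lemma 13.** Let $P,P'$ be laws on $[q]^m$, and let $p_j,p_j'$ be their conditional laws of coordinate $j$ given the earlier coordinates. For $v,v'\in\mathcal P^m$, put
$$K=\mathsf E_P\sum_jH^2(p_j,v_j)+\sum_jH^2(v_j,v_j')+\mathsf E_{P'}\sum_jH^2(p_j',v_j').$$
For $\lambda\in(0,1)$, there is a random triple $(Z,Z',T)$ with $Z_T=Z'_T$ such that
$$\mathrm{KL}\big(\mathrm{law}(Z,T)\,\big\|\,P\otimes\mathrm{Ber}(\lambda)^{m}\big)\le\frac{12\lambda K}{1-\lambda}.$$
The same bound holds for $(Z',T)$ and $P'$.

*Proof.* At step $j$, draw $(Z_j,Z'_j)$ from a maximal coupling of $p_j$ and $p'_j$. If the tokens agree, put $j$ in $T$ with probability $\lambda$. Otherwise leave it out. Then $Z\sim P$, $Z'\sim P'$ and $Z_T=Z'_T$.

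Given the whole past and $Z_j=z$, position $j$ enters $T$ with probability $\lambda\min(1,p'_j(z)/p_j(z))$. We bound the binary relative entropy by the $\chi^2$ divergence. The relative entropy of step $j$ with respect to $p_j\otimes\mathrm{Ber}(\lambda)$ is then at most
$$\frac\lambda{1-\lambda}\sum_z\frac{(p_j(z)-p'_j(z))_+^2}{p_j(z)}\le\frac{4\lambda}{1-\lambda}H^2(p_j,p'_j).$$

The reference law depends only on the past of $Z$. By convexity, averaging over the past of $Z'$ cannot increase the expected divergence. The chain rule and
$$H^2(p_j,p_j')\le3\big(H^2(p_j,v_j)+H^2(v_j,v_j')+H^2(v_j',p_j')\big)$$
give the claim. The argument for $Z'$ is symmetric. ∎

### B.2 Proof of the lemma

Put $\Lambda=\log(1/\delta)$. If $\Lambda\le16\log2$, then $\delta^{1/4}\ge1/16$ and a constant head suffices. Assume that $\Lambda>16\log 2$.

*Setup.* Let $a=\min(\alpha,(\beta-\alpha)/2)$ and $\lambda=\kappa/(\beta-a)$. Then
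$$\frac\lambda{1-\lambda}\le\frac{2\kappa}{\beta-\alpha}.$$
Give the positions i.i.d. uniform times $\tau_j\in[0,1]$, independent of everything else, and let $G_u=\{j:\tau_j\le u\}$. Put $A=G_a$, and order $B=G_\beta\setminus A$ by time. Form $T$ by keeping each element of $B$ with probability $\lambda$. Unconditionally, $T$ has rate $\kappa$.

Let $f(Z_T)=\mathsf E[w(Z)|Z_T]$. For a threshold $t\in[0,1]$, define $W=\mathbb 1\{w(Z)>t\}$ and $\hat W=\mathbb 1\{f(Z_T)>t\}$. Then
$$\int_0^1\mathsf P(\hat W\ne W)\,dt=\mathsf E|f-w|\le\sqrt\delta.\tag{9}$$

Fix $t$. Given $A$, call a value $\omega$ of $(Z_A,W)$ with positive probability a *prototype*. It determines a point $\hat v(\omega)=\hat v^A$. For $j\in B$, let $p_j^\omega$ be the law of $Z_j$ given $\omega$ and the earlier tokens of $B$. Define
$$e(\omega)=\mathsf P(\hat W\ne W\mid A,\omega),\qquad K(\omega)=\mathsf E\Big[\sum_{j\in B}H^2\big(p_j^\omega,\hat v_j(\omega)\big)\Bigm|A,\omega\Big].$$

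*Step 1: the prototype of a random example has $\|K(\omega)\|_*\le C$.* Let $p_j=\psi_j^{G_{\tau_j}\setminus\{j\}}$ be the corresponding law without conditioning on $W$. We use
$$H^2(p_j^\omega,\hat v_j)\le2\,\mathrm{KL}(p_j^\omega\|p_j)+2H^2(p_j,\hat v_j).$$

By the chain rule, the conditional expectation of $\sum_j\mathrm{KL}(p_j^\omega\|p_j)$ is at most $\log(1/\mathsf P(W|Z_A))$. Here $\mathsf P(W|Z_A)$ is the probability of the realized value of $W$. This logarithm exceeds $M$ with probability at most $2e^{-M}$, so its norm is at most one.

For the other terms, condition on $\tau_j=u$. The earlier positions then have the law of $G_u$ given $j\notin G_u$. Therefore
$$\mathsf E\Big[\sum_{j\in B}H^2(p_j,\hat v_j^A)\Bigm|A,Z\Big]=\int_a^\beta\mathsf E\big[d^2_{G_u^c}(\psi^{G_u},\hat v^A)\bigm|A,Z\big]\frac{du}{1-u}.$$
Lemma 12(i) bounds the norm of this variable, and hence that of its expectation given $(A,\omega)$.

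*Step 2: good prototypes of different classes are far apart.* Put
$$M=\frac{(\beta-\alpha)\Lambda}{1152\,\kappa}.$$
Call $\omega$ *good* if $e(\omega)\le\delta^{1/4}$ and $K(\omega)\le M$. For the same $A$, suppose that good prototypes $\omega,\omega'$ have different values of $W$ and satisfy $d^2(\hat v(\omega),\hat v(\omega'))\le M$.

Draw the ordered set $B$ from its law given $A$. Apply Lemma 13 to the laws of $Z_B$ given $\omega$ and given $\omega'$, with reference vectors $\hat v(\omega)$ and $\hat v(\omega')$. After averaging over $B$, each relative entropy is at most
$$\frac{36\lambda M}{1-\lambda}\le\frac\Lambda{16}.$$

In the coupling the two examples show the same tokens, so $\hat W$ is wrong for one of them. Thus for one prototype, say $\omega$, it is wrong with probability at least $1/2$. Under the reference law, this event has probability $e(\omega)\le\delta^{1/4}$. By data processing, the relative entropy is at least
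$$\tfrac12\log\delta^{-1/4}-\log2=\Lambda/8-\log2>\Lambda/16 .$$
This is a contradiction. Hence $d(\hat v(\omega),\hat v(\omega'))>\sqrt M$.

*Step 3: the head.* Put $\Delta=\sqrt M/5$. Let $\mathcal V_1$ be the set of points $\hat v(\omega)$ of good prototypes with $W=1$. Define $g_{A,t}(v)$ by clipping $3-d(v,\mathcal V_1)/\Delta$ to $[0,1]$, with value zero if $\mathcal V_1$ is empty.

Suppose that an example has a good prototype and that $d(\theta,\hat v^A)\le\Delta$. Any $v$ within $\Delta$ of $\theta$ is within $2\Delta$ of $\hat v^A$. If $W=1$, this gives $g_{A,t}(v)=1$. If $W=0$, Step 2 gives $d(v,\mathcal V_1)>3\Delta$, so $g_{A,t}(v)=0$.

The head $g=\mathsf E_A\int_0^1g_{A,t}\,dt$ is $(1/\Delta)$-Lipschitz. Since $w=\int_0^1W\,dt$,
$$\mathsf E\sup_{d(v,\theta)\le\Delta}|g(v)-w|\le\int_0^1\Big[\mathsf P\big(e(\omega)>\delta^{1/4}\big)+\mathsf P\big(K(\omega)>M\big)\Big]dt+\mathsf P\big(d^2(\theta,\hat v^A)>M/25\big).$$
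By (9) and Markov's inequality, the first term contributes at most $\delta^{1/4}$. By Step 1, Lemma 12(ii) and (N2), the others contribute at most $C(e^{r-M/C}+\varepsilon)/M$. Substituting the value of $M$, which is at least $c$, gives $C\mathcal E$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 4

*Theorem 3(a).* Take $w(Z)=\mathsf E[\eta|Z]$ and $\kappa=\alpha$. Then $\mathsf E\operatorname{Var}(w|X_1)\le\mathsf E(w-\eta)^2=\delta^*$. The head from Lemma 5 satisfies
$$\mathsf{error}(g)\le2\delta+2\,\mathsf E|g(\theta)-w|\le C\mathcal E,$$
which is the stated bound after decreasing $c$.

*Theorem 3(b).* Let $A$ be as in Lemma 12(ii), with $a=\min(\alpha,\beta/2)$. The best predictor of $\eta$ from $(Z,A)$ is $\mathsf E[\eta|Z]$. Therefore
$$\delta^*\le\mathsf E\big(\eta-g(\hat v^A)\big)^2\le2\,\mathsf{error}(g)+2L^2\,\mathsf E\,d^2(\theta,\hat v^A),$$
and (N2) finishes the proof. ∎

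*Corollary 4.* Theorem 3 gives $1\Leftrightarrow2$. Applying part (a) with $\varepsilon$ enlarged to cover the given pretext predictors gives $1\Rightarrow3$.

For $3\Rightarrow4$, fix a small $u$ and a nested set $A\subset S$ of rate $u$. By Lemma 12(i), the predictor $\hat\psi=(\hat v_j^A)_{j\notin S}$ has bounded total error. It is a function of $(S,Z_A)$, and $\mathsf E[\eta|S,Z_A]=\mathsf E[Y|Z_A]$. Hence
$$\mathsf E(\eta-\mathsf E[Y|Z_A])^2\le\mathsf E\operatorname{Var}(\eta|\hat\psi)\to0 .$$
This holds for each small fixed $u$, and so also along a sequence $u\to0$ that decreases slowly enough.

For $4\Rightarrow1$, once $2u\le\alpha$ we can realize two independent sets $A,A'$ of rate $u$, each nested in $S$. Both $\mathsf E[Y|Z_A]$ and $\mathsf E[Y|Z_{A'}]$ are within $o(1)$ of $\eta$ in $L^2$. They are i.i.d. given $Z$, so $\mathsf E\operatorname{Var}(\mathsf E[Y|Z_A]\mid Z)\to0$. It follows that $\delta^*\to0$. ∎

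## Appendix D. Proofs of Lemma 6 and Proposition 7

*Lemma 6.* The ball $\mathcal B=\{v\in\mathcal V:d(v,v_0)\le t\sqrt r\}$ is convex. Put $h=1/(16t^2)$. For $v,v'\in\mathcal B$, convexity gives
$$d^2\big(v,(1-h)v+hv'\big)\le h\,d^2(v,v')\le r/4 .$$
So the sets $(1-h)v+h\mathcal B\subset\mathcal B$ are disjoint for points $v$ more than $\sqrt r$ apart. Each has relative volume at least $h^r$ in the affine hull of $\mathcal B$. There are therefore at most $(4t)^{2r}$ of them. ∎

*Proposition 7(a).* Let $Y,Z_1,Z_3,\dots,Z_{2r-1}$ be independent fair bits, and put $Z_{2i}=Z_{2i-1}\oplus Y$. The remaining tokens are constant. The visible tokens determine $Y$ if they contain a whole pair, and are independent of $Y$ otherwise. This gives the Bayes risk.

Let $\mathcal V$ assign a common, arbitrary Bernoulli law to the two tokens of each pair. When both are masked, both predictions are uniform. So $\mathcal V$ reproduces every $\psi^G$ on the masked positions, and $\varepsilon=0$.

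Now fix the mask. If no pair is fully visible, all predictions for paired tokens are uniform. Otherwise $\psi^*$ records exactly the masked tokens whose partners are visible. These come from different pairs, so they are fair bits jointly independent of $Y$.

*Proposition 7(b).* Copy a Bernoulli$(\pi)$ flag into the last $D-2s$ positions. If the flag is one, fill the first $2s$ positions as in (a). If it is zero, fill them with independent fair bits and set $Y=0$.

Let $\mathcal V$ be uniform on the first $2s$ positions, with one free parameter for the flag. It is exact when a flag is visible and equals zero, and its error is always at most $4s$. So its expected error is at most $4s(\pi+o(1))$ as $D\to\infty$. The Bayes risk is at most $\frac14(1-\alpha^2)^s+o(1)$.

With probability $\pi-o(1)$, a flag is visible and equals one. Conditionally on this event, $Y$ is a fair bit independent of $\psi^*$. Every function of $\psi^*$ then has mean squared distance at least $\frac14(1-(1-\alpha^2)^s)\ge\alpha^2/4$ from $\eta$. ∎

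## Appendix E. Proofs of Theorem 8 and Proposition 9

*Risk bound.* Apply Lemma 5 to $w=\mathsf E[Y|Z]$. Since $\kappa\le\alpha$, we have $\mathsf E(\eta-w)^2\le\delta$. Evaluating $g$ at one fixed point of each cell gives a piecewise constant head with error at most $C\mathcal E$. The population cell means do at least as well.

A cell of probability $P_i$ containing $n_i$ labeled examples contributes an estimation error of at most
$$P_i\,\mathsf E\frac1{2(n_i+1)}\le\frac1{2(n+1)} .$$
The approximation and estimation errors are orthogonal, so summing over the cells proves the bound.

*Number of cells.* We may assume that the affine dimension is exactly $r$. Identify $v$ with the distribution $p(j,z)=v_j(z)/D$, so that $H^2(p,p')=d^2(v,v')/D$. Put $\sigma=\Delta/(4\sqrt D)$. One cell suffices if $\sigma\ge1/2$, so assume that $\sigma<1/2$.

Let $p_0,\dots,p_r$ be the vertices of a simplex of maximal volume in $\mathcal V$, and let $\bar p$ be their mean. By Cramer's rule, every $p\in\mathcal V$ has barycentric coordinates in $[-1,1]$. Hence $p\le(r+1)\bar p$, and
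$$p=p_0+\sum_{i=1}^rx_i(p_i-p_0)\quad\text{with }x\in[-1,1]^r .$$

Put $\tilde p=(1-\sigma^2)p+\sigma^2\bar p$. Then $H^2(p,\tilde p)\le2\sigma^2$. On the support of $\bar p$, the function $\log(\tilde p/\bar p)$ has oscillation at most $\ell=\log((r+1)/\sigma^2)$. Therefore
$$y_i=\ell^{-1}\big\langle p_i-p_0,\ \log(\tilde p/\bar p)\big\rangle\in[-1,1].$$
For two points of $\mathcal V$,
$$H^2(\tilde p,\tilde p')\le\big\langle\tilde p-\tilde p',\log(\tilde p/\tilde p')\big\rangle=(1-\sigma^2)\,\ell\,\langle x-x',y-y'\rangle\le\frac\ell4\big\|(x+y)-(x'+y')\big\|^2 .$$

Divide $[-2,2]^r$ into cubes of side $2\sigma/\sqrt{r\ell}$, and assign $p$ to the cube containing $x+y$. Each cell has Hellinger diameter at most $(1+2\sqrt2)\sigma\le4\sigma$, and so has $d$-diameter at most $\Delta$. There are at most $(1+2\sqrt{r\ell}/\sigma)^r$ cells. The bound on $N$ follows from $\sigma^{-2}\le Cm$. ∎

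*Proposition 9.* Take $r$ blocks of $\lfloor D/r\rfloor\ge D/(2r)$ binary tokens, with any remaining tokens constant. Let $\vartheta$ be uniform on $\{0,1/m_0,\dots,(m_0-1)/m_0\}^r$. Given $\vartheta$, the tokens are independent, and those in block $i$ are Bernoulli$(\vartheta_i)$. By Example 3, Assumption 1 holds with $\hat\psi=\psi^*$ and $\varepsilon=0$.

If $T$ contains $b$ tokens of a block, rounding their mean recovers $\vartheta_i$ except with probability at most $2e^{-b/(2m_0^2)}$. Averaging over the binomial law of $b$ and summing over blocks, $Z_T$ recovers $\vartheta$ except with probability at most
$$2r\exp\Big(-\frac{k}{8rm_0^2}\Big)\le\delta .$$
Every Boolean function $Y$ of $\vartheta$ therefore satisfies the hypothesis of Theorem 8 and has Bayes risk at most $\delta$.

Choose this function uniformly at random. If $n\le m_0^r/2$, then with probability at least $1/2$ the test value of $\vartheta$ does not occur in the training set. Its label is then an independent fair bit. Every learner thus has average squared error at least $1/8$, and hence excess risk at least $1/8-\delta$ on some task. ∎
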